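# Optimal dividend and capital injection for risk-averse shareholders under Markov additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study De Finetti's dividend problem with compulsory capital injection when the shareholders maximize the expected utility of the net present value. The risk process is any Markov additive process with finitely many regimes and finite mean. The utility is strictly increasing and concave, and satisfies one integrability condition. For strictly concave utility, we prove that there is exactly one optimal strategy. It is the unique strategy that reflects the surplus at 0 and at a finite barrier depending on the regime, the discount factor and the shareholders' discounted wealth. For exponential utility the wealth drops out, and for linear utility we recover the known regime-modulated barriers. For continuously differentiable utilities, examples show that concavity cannot be dropped and that the regime alone need not determine the barrier. The proofs use no scale functions and no smoothness of the value function or the barrier.

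## 1 Introduction

In the bail-out version of De Finetti's problem, the shareholders receive dividends and must cover every deficit at a proportional cost. The usual criterion is the mean of the net present value (NPV) of these payments. Under this criterion, reflection at 0 and at a constant upper barrier is optimal for spectrally negative Lévy processes [1], for spectrally positive ones [4], and for a large class with two-sided jumps [15].

Regime switching has mostly been treated by the contraction method of Jiang and Pistorius [10]; see also [17]. Wang, Yan and Yu [18, Theorem 2.1] proved that, for a spectrally positive Markov additive process, it is optimal to reflect at 0 and at a level $b_i^*\in(0,\infty)$ in regime $i$. Mata López, Noba, Pérez and Yamazaki [14] allowed two-sided jumps under mild regularity conditions. Noba [16] allows a general modulating process, characterizes the optimal strategies when dividends are paid at renewal times, and recovers the earlier results by approximation. In all of these works the shareholders are risk neutral.

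Gerber and Shiu [8] proposed maximizing the expected utility of the discounted dividends. This has been studied for a company that stops at ruin. For Brownian motion and exponential utility, Grandits, Hubalek, Schachermayer and Žigo [9] obtained an optimal time-dependent barrier, assuming that a certain integral equation is solvable. Bäuerle and Jaśkiewicz [2] obtained band policies in discrete time, and Eisenberg and Krühner [6] bounded the loss of simple strategies. We do not address the ruin problem.

This paper extends the theorem of [18] from the mean to every strictly increasing, strictly concave utility satisfying the integrability condition (A) below. The risk process may be any Markov additive process with finitely many regimes and finite mean. We show that a strategy is optimal if and only if it reflects the surplus at 0 and at a barrier determined by the value function, and that exactly one such strategy exists. To our knowledge, this is new even for a single Brownian regime with exponential utility. The verification argument also covers linear utility, so the theorem of [18] is a special case.

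With a nonlinear utility, the barrier depends on the wealth, which is itself controlled. The reflection problem is then multidimensional, with a boundary of unknown regularity, which is a known obstacle in singular control [5, 7]. Two arguments overcome it. A uniqueness theorem for the optimal strategy forces that strategy to stay below the barrier. A bound on the cost of postponing dividends gives a verification lemma that needs only lower semicontinuity of the barrier. The other tools are borrowed: the enlargement of the state by the accumulated reward and the discount factor [2, 3], the existence proof by Komlós' theorem (see, e.g., [7]), and pathwise perturbations of controls in the spirit of [11].

Section 2 states the problem and the results. Section 3 studies the value function and the barrier. Section 4 proves the main theorem, and Section 5 gives the counterexamples.

## 2 Problem Formulation under the Markov Additive Process

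### 2.1 Problem formulation

Let $Y$ be a Markov chain on a finite set $\mathcal E$ with generator $(q_{ij})$. While $Y=i$, the process $X$ moves as a Lévy process $X^i$ with Lévy measure $\nu_i$. At a switch from $i$ to $j$, it jumps by an independent copy of a real random variable $J_{ij}$. These ingredients are independent, and we assume only that
$$\mathrm E|X^i_1|<\infty,\qquad \mathrm E|J_{ij}|<\infty .$$
We take $X_0=0$ and write $\mathrm P_i$ for the law given $Y_0=i$. The filtration $(\mathcal F_t)$ is the usual augmentation of the natural one. Fix a cost $\phi>1$ and discount rates $\delta_i>0$, with minimum $\underline\delta$ and maximum $\overline\delta$. Put $\Lambda_t=\int_0^t\delta_{Y_r}dr$.

A *strategy* from $x\in\mathbb R$ is a pair $(D,R)$ of adapted, non-decreasing, càdlàg processes with $D_{0-}=R_{0-}=0$ and
$$U_t:=x+X_t-D_t+R_t\ge0,\qquad t\ge0 .$$
It is *admissible* if $\int e^{-\Lambda_t}dR_t<\infty$ a.s. Its NPV is then $G=\int_{[0,\infty)}e^{-\Lambda_t}(dD_t-\phi\,dR_t)$. For a strictly increasing utility $u:\mathbb R\to\mathbb R$, define
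$$V(w,x,\beta,i):=\sup_{(D,R)\text{ admissible}}\mathrm E_i\,u(w+\beta G).\tag{2.1}$$
The problem of [18] is the case $u(g)=g$, $w=0$, $\beta=1$.

Let $R^0_t=\sup_{r\le t}(-X_r)$ and $I=\int_0^\infty e^{-\Lambda_t}dR^0_t$. Thus $\phi I$ is the cost of running the company from zero surplus without ever paying dividends. Our integrability condition is:

**(A)** There is $\theta>1$ such that $\mathrm E_i\,u(-\theta\phi I)>-\infty$ for all $i\in\mathcal E$.

Define the discount factor and the shareholders' *discounted wealth* by
$$\beta_t:=\beta e^{-\Lambda_t},\qquad Z_t:=w+\int_{[0,t]}\beta_r(dD_r-\phi\,dR_r)+\beta_tU_t .$$
A lump-sum dividend leaves $Z$ unchanged. The state process is $S_t=(Z_t,U_t,\beta_t,Y_t)$. The initial state is $s=(z,x,\beta,i)$, where $z=w+\beta x$ and $\beta\in(0,1]$. Put
$$v(z,x,\beta,i):=V(z-\beta x,x,\beta,i),\qquad \bar v(z,\beta,i):=\sup_{x\ge0}v(z,x,\beta,i),$$
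$$b^*(z,\beta,i):=\inf\{x\ge0:\ v(z,x,\beta,i)=\bar v(z,\beta,i)\},\qquad \inf\emptyset=\infty.\tag{2.2}$$

**Definition 2.1.** Let $b:\mathbb R\times(0,1]\times\mathcal E\to[0,\infty]$ be Borel, and write $B_t=b(Z_t,\beta_t,Y_t)$. A strategy is a *double barrier strategy with barrier $b$* if, almost surely:

- **(B1)** $U_t\le B_t$ for all $t\ge0$;
- **(B2)** $dD$ is carried by $\{t:U_t\ge B_t\}$, and $dR$ is carried by $\{t:U_t=0\}$;
- **(B3)** $dD$ and $dR$ are mutually singular.

If $b>0$, then (B3) follows from (B2). Our main result is proved in Section 4.

**Theorem 2.1.** *Let $u$ be strictly increasing and concave, and assume* (A).

1. *The barrier $b^*$ is finite and lower semicontinuous. It is strictly positive in every regime $i$ in which $0$ is regular for $(-\infty,0)$ for $X^i$.*
2. *From any initial state, every double barrier strategy with barrier $b^*$ is admissible and optimal.*
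3. *If $u$ is strictly concave, then from each initial state there is exactly one optimal strategy and exactly one double barrier strategy with barrier $b^*$, up to indistinguishability. They coincide.*
4. *If $u(g)=(1-e^{-\gamma g})/\gamma$ with $\gamma>0$, then $b^*$ is a function of $(\gamma\beta,i)$ alone. If $u(g)=g$, then $b^*=b_i^*$ depends only on the regime, and the corresponding double barrier strategy exists and is optimal.*

For a spectrally positive Lévy process that is not a subordinator, $0$ is regular for $(-\infty,0)$. Parts 1 and 4 therefore contain [18, Theorem 2.1]. If $u$ is concave but neither strictly concave nor affine, we do not claim that a double barrier strategy with barrier $b^*$ exists.

The next result, proved in Section 5, shows that the form of the theorem is forced.

**Proposition 2.1.** *Let $u$ be strictly increasing and continuously differentiable. In each case below, there is a two-regime model with bounded $X$ that has the stated property.*

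1. *If $u$ is not concave, no barrier $b$ gives an optimal double barrier strategy from every initial state.*
2. *If $u$ is strictly concave, then for $w=0$, $\beta=1$ and some $(x,i)$, no double barrier strategy whose barrier depends only on the regime is optimal.*
3. *If $u$ is strictly concave and is not an affine transform of an exponential utility, no barrier independent of $z$ gives an optimal double barrier strategy from every initial state.*

**Remark 2.1.** Condition (A) is automatic for Lipschitz $u$, because $I$ is integrable. For exponential utility, it holds if, for some $c>\gamma\phi$, all of $\int_{y<-1}e^{-cy}\nu_i(dy)$ and $\mathrm Ee^{-cJ_{ij}}$ are finite. Indeed, put $A_k=\sup_{k\le t\le k+1}(X_k-X_t)$. Then $I\le\sum_ke^{-\underline\delta k}A_k$ and $M:=\max_i\mathrm E_ie^{cA_0}<\infty$. The Markov property and Jensen's inequality give $\mathrm E_ie^{cI}\le M^{1/(1-e^{-\underline\delta})}$.

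**Remark 2.2.** For concave $u$, nothing is gained from a larger filtration in which $(X,Y)$ is still Markov additive. Conditioning a strategy of finite expected utility on $\mathcal F_\infty$ gives an $(\mathcal F_t)$-adapted strategy, which is at least as good by Jensen's inequality.

### 2.2 Some preliminaries on controlled paths

Until the end of Section 4, the hypotheses of Theorem 2.1 are in force. We omit the arguments $(\beta,i)$ of $v$ and $\bar v$ when they are clear. Constants $C$ may change from line to line.

Put $H_t=e^{-\Lambda_t}X_t+\int_0^t\delta_{Y_r}e^{-\Lambda_r}X_r\,dr$. Integration by parts gives
$$Z_t=z+\beta H_t-\int_0^t\delta_{Y_r}\beta_rU_r\,dr-(\phi-1)\int_{[0,t]}\beta_r\,dR_r.\tag{2.3}$$
Let $X_t^*=\sup_{r\le t}|X_r|$. Since $\mathrm E_iX^*_t\le C(1+t)$, the variable $N=2\int_0^\infty e^{-\underline\delta t}dX^*_t$ is integrable. Set $\kappa=\max_i\mathrm E_iN$. The process $H$ converges, and $|H_t|\le N\wedge X_t^*$. Hence $Z_t\le z+\beta N$, and $Z_\infty\in[-\infty,\infty)$ exists for every strategy.

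For an admissible strategy, $\beta_tU_t\to0$ and $Z_\infty=w+\beta G$. For any other strategy, $Z_\infty=-\infty$ with positive probability. As $u(-\infty)=-\infty$, the value $v(s)$ is the supremum of $\mathrm Eu(Z_\infty)$ over all strategies.

Given $D$, the smallest feasible injection process is $R^D_t=\sup_{r\le t}(D_r-x-X_r)^+$. By Skorokhod's lemma, $R=R^D$ if and only if $dR$ is carried by $\{U=0\}$. Since
$$G=\int_0^\infty\delta_{Y_t}e^{-\Lambda_t}(D_t-\phi R_t)\,dt,$$
replacing $R$ by $R^D$ strictly increases $G$ wherever the two differ. So does removing a non-zero common part $dD\wedge dR$ from both controls. Therefore
$$\text{every optimal strategy has }R=R^D\text{ and satisfies (B3).}\tag{2.4}$$

The *no-dividend strategy* has $D=0$ and injections $\widehat R=(R^0-x)^+$. We mark its processes with a hat. Its NPV is at least $-\phi(x^-+I)$, and $\widehat S$ is a strong Markov process.

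Let $(D,R^D)$ be another strategy from the same state, with $x\ge0$, and put $f=R^D-\widehat R$. The formula for $R^D$ gives $0\le f\le D$. Integration by parts gives $0\le\int_{[0,t]}\beta_r\,df_r\le\sup_{r\le t}f_r$. By (2.3),
$$0\le\widehat U_t-U_t\le D_t,\qquad-\int_0^t\delta_{Y_r}\beta_r(\widehat U_r-U_r)\,dr\le\widehat Z_t-Z_t\le(\phi-1)\sup_{r\le t}f_r.\tag{2.5}$$

## 3 Auxiliary Results on the Value Function and the Barrier

In the first two lemmas we allow $\beta\in(0,\theta)$. We use Komlós' theorem [12]: a sequence bounded in $L^1$ of a probability space has a subsequence such that the Cesàro means of all its further subsequences converge a.e. to an integrable limit.

**Lemma 3.1.** *We have $-\infty<v(s)\le u(z+\beta\kappa)$. Every maximizing sequence of strategies has a subsequence whose Cesàro means converge $\mathrm P_i\otimes dt$-a.e. to an optimal strategy.*

*Proof.* The upper bound is Jensen's inequality. For the lower bound, use the no-dividend strategy and (A), noting that $w-\beta\phi(x^-+I)$ is a convex combination of $-\theta\phi I$ and a constant.

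Let $(D^n,R^n)$ be maximizing. By Jensen's inequality, $\mathrm EZ^n_\infty$ is bounded below for large $n$. By (2.3), $R^n$ is then bounded in $L^1$ of the probability measure $\delta_{Y_t}e^{-\Lambda_t}dt\,d\mathrm P_i$. So is $D^n\le x+X+R^n$. By Komlós' theorem, the Cesàro means of a subsequence converge a.e., and hence a.s. at each time in a countable dense set.

Taking right limits along this set defines adapted, non-decreasing, càdlàg processes $(D,R)$. The means converge to them at all continuity points $t>0$, so $(D,R)$ is a strategy. The means are maximizing by concavity. By Fatou's lemma in
$$Z_\infty=z+\beta H_\infty-\int_0^\infty\delta_{Y_t}\beta_t\big(U_t+(\phi-1)R_t\big)dt,$$
the upper limit of their terminal wealths is at most $Z_\infty$. Fatou's lemma, with the integrable upper bound $u(z+\beta N)$, now shows that $(D,R)$ is optimal. ∎

**Lemma 3.2.** *The functions $v$ and $\bar v$ are locally Lipschitz. The function $v$ is concave in $(z,x)$, strictly increasing in $z$, and satisfies*
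$$v(z,x)\le v(z,x+a)\le v(z+(\phi-1)\beta a,x),\qquad a\ge0,\tag{3.1}$$
$$v(z,x)=v(z+(\phi-1)\beta x,0),\qquad x<0.\tag{3.2}$$
*For $x\ge0$, the conditions $x\ge b^*$, $v(z,x)=\bar v(z)$ and $v(z,x+1)=v(z,x)$ are equivalent. The barrier $b^*$ is lower semicontinuous.*

*Proof.* The payoff $w+\beta G$ and the constraint $\beta U\ge0$ are linear in $(w,\beta x,\beta,\beta D,\beta R)$. Hence $v$ is concave as a function of $(z,\beta x,\beta)$, and $\bar v$ is concave in $(z,\beta)$. Both are finite on open convex sets, so they are locally Lipschitz.

Strict monotonicity in $z$ follows by using an optimal strategy with a larger $w$. The two inequalities in (3.1) come from paying, respectively injecting, the amount $a$ at time 0. Identity (3.2) holds because every strategy has $R_0\ge-x$.

The equivalences hold because $v(z,\cdot)$ is concave and non-decreasing. Finally, for each $x\ge0$, the set $\{b^*>x\}=\{v(\cdot,x,\cdot,\cdot)<\bar v\}$ is open. ∎

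**Lemma 3.3 (Dynamic programming).** *Let $(D,R)$ be a strategy from $s$, and let $\tau$ be a bounded stopping time.*

*(a) We have $\mathrm E[u(Z_\infty)\mid\mathcal F_\tau]\le v(S_\tau)$.*

*(b) For each $\varepsilon>0$, there is a strategy $(D',R')$ that agrees with $(D,R)$ before $\tau$, has $D'_\tau\ge D_\tau$, and satisfies $\mathrm E[u(Z'_\infty)\mid\mathcal F_\tau]\ge v(S_\tau)-\varepsilon$.*

*Consequently,*
$$\mathrm Eu(Z_\infty)\le \mathrm Ev(S_\tau)\le v(s).\tag{3.3}$$
*If $\mathrm Eu(Z_\infty)>-\infty$, the family $\{v(S_\tau)\}_\tau$ is uniformly integrable. If $(D,R)$ is optimal, equality holds in (a) and in (3.3).*

*Proof.* Given $\mathcal F_\tau$, the shifted process $(X_{\tau+\cdot}-X_\tau,Y_{\tau+\cdot})$ has law $\mathrm P_{Y_\tau}$. For rational $t$, the increments of $(D,R)$ over $(\tau,\tau+t]$ are a.s. measurable functions of the history up to $\tau$ and of the shifted path up to $t$. For almost every fixed history, they form a strategy from $S_\tau$ with terminal wealth $Z_\infty$. This gives (a).

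For (b), cover the domain of $(z,\beta x,\beta)$, in each regime, by countably many simplices on which $v$ oscillates by at most $\varepsilon$. Fix an optimal strategy at each vertex. At time $\tau$, take the first simplex that contains the current state. Apply to the shifted path the convex combination of the scaled controls $(\beta D,\beta R)$ of its vertices, with the barycentric weights. This is a strategy, and concavity of $u$ gives the bound.

The remaining claims follow from (a), (b) and $v(S_\tau)\le u(z+N+\kappa)$. ∎

When we specify a strategy only up to $\tau$, it is continued without dividends. In the rest of Sections 3 and 4, $B_t=b^*(Z_t,\beta_t,Y_t)$. We also write $\rho_a=\inf\{t:D_t\ge a\}$.

**Proposition 3.1.** *Every optimal strategy satisfies* (B2) *and* (B3) *with barrier $b^*$. In particular, if $x\ge0$, then $R_0=0$ and $D_0\le(x-b^*(z,\beta,i))^+$.*

*Proof.* By (2.4), only the condition on $dD$ needs proof. We postpone a thin layer of dividends. Fix $a,n>0$, $h\in(0,1)$ and $0<\varepsilon<a\wedge1$, and put
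$$k_t=(D_t-a+\varepsilon)^+\wedge\varepsilon,\qquad\tau=\rho_a\wedge(\rho_{a-\varepsilon}+h)\wedge n .$$
Use the strategy $(D-k,R)$ from $(z+\overline\delta h\varepsilon,x,\beta,i)$. At time $\tau$ its surplus is $U_\tau+k_\tau$. By (2.3), its wealth is at least $Z_\tau$. Hence (3.3) gives
$$\mathrm E\big[v(Z_\tau,U_\tau+k_\tau)-v(Z_\tau,U_\tau)\big]\le v(z+\overline\delta h\varepsilon,x)-v(z,x)\le Ch\varepsilon .$$
The integrand is non-negative, and $k_\tau=\varepsilon$ when $\tau=\rho_a$. With $g(s)=v(z,x+1)-v(z,x)$, concavity yields
$$\mathrm E\big[g(S_{\rho_a});\ \rho_a\le n\wedge(\rho_{a-\varepsilon}+h)\big]\le Ch .$$
Let $\varepsilon\downarrow0$, so that $\rho_{a-\varepsilon}\uparrow\rho_a$. Then let $h\downarrow0$ and $n\to\infty$. By Lemma 3.2, $U_{\rho_a}\ge B_{\rho_a}$ a.s. on $\{\rho_a<\infty\}$. Therefore
$$\mathrm E\int\mathbf 1_{\{U_t<B_t\}}dD_t=\int_0^\infty \mathrm P(\rho_a<\infty,\ U_{\rho_a}<B_{\rho_a})\,da=0 .$$

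If $x\ge0$ and $R_0>0$, then (B3) gives $D_0=0$. Thus $U_0>0$, which contradicts (B2). So $R_0=0$ and $Z_0=z$, and the bound on $D_0$ follows from (B2). ∎

**Lemma 3.4.** *If $0$ is regular for $(-\infty,0)$ for $X^i$, then $b^*(z,\beta,i)>0$.*

*Proof.* Suppose that $b^*(z,\beta,i)=0$, and let $(D,R)$ be optimal from $s=(z,0,\beta,i)$. Then $S_0=s$, and $R_h\ge R^0_h>0$ for all $h>0$.

For $h,\varepsilon\in(0,1)$, use $(D,(R-\varepsilon)^+)$ from $(z+\overline\delta h\varepsilon,\varepsilon,\beta,i)$. Its surplus is $U+(\varepsilon-R)^+$. By (2.3), its wealth at time $h$ is at least $Z_h+(\phi-1)\beta_h(R_h\wedge\varepsilon)$.

The function $p(z,x,\beta,i)=v(z+(\phi-1)\beta,x)-v(z,x)$ is continuous and strictly positive. Concavity and (3.3) give
$$\mathrm E[(R_h\wedge\varepsilon)\,p(S_h)]\le v(z+\overline\delta h\varepsilon,\varepsilon)-v(z,0)\le\bar v(z+\overline\delta h\varepsilon)-\bar v(z)\le Ch\varepsilon .$$
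Divide by $\varepsilon$, let $\varepsilon\downarrow0$, and then let $h\downarrow0$. Fatou's lemma gives $p(s)\le0$, a contradiction. ∎

**Lemma 3.5.** *The barrier $b^*$ is finite.*

*Proof.* We may assume $u(0)=0$. Fix $(z,\beta,i)$, and let $T'=\inf\{t:|X_t|\ge1\text{ or }Y_t\ne i\}$. The jump intensity in regime $i$ is given by $\Pi(dy,i)=\nu_i(dy)$ and $\Pi(dy,j)=q_{ij}\mathrm P(J_{ij}\in dy)$ for $j\neq i$.

*Step 1: an integrable bound.* We claim that, for every $C_0>0$, the function
$$\psi(y,j):=u(C_0+y^+)-\mathrm E_ju(-C_0-\phi y^--\phi I)$$
is $\Pi$-integrable over $\{|y|>2\}$. For $y>2$, this follows from the finite mean.

For $y<-2$, choose $\theta'\in(1,\theta)$ and $h>0$ with $\theta e^{-\overline\delta h}\ge\theta'$. If $T'\le h$ and $\Delta X_{T'}=y<-2$, then $I\ge e^{-\overline\delta h}(|y|-1+I')$, where $I'$ is computed from the path shifted by $T'$. The strong Markov property and the compensation formula give
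$$-\infty<\mathrm E_iu(-\theta\phi I)\le \mathrm E_i[T'\wedge h]\sum_j\int_{y<-2}\mathrm E_ju\big(-\theta'\phi(|y|-1+I)\big)\,\Pi(dy,j).$$
The claim follows, because $-C_0-\phi(|y|+I)$ is a fixed convex combination of $-\theta'\phi(|y|-1+I)$ and a constant.

*Step 2: paying one unit early.* Suppose that $b^*(z,\beta,i)=\infty$. Take $x\ge3$ and an optimal strategy from $(z,x,\beta,i)$. All constants below are independent of $x$. Put
$$T=T'\wedge x^{-1},\qquad\tau=T\wedge\rho_1,\qquad k_t=(1-D_t)^+,\qquad K=\mathrm E\int_0^Tk_t\,dt .$$
Proposition 3.1 gives $D_0=0$, so $K>0$. Before $\tau$ there are no injections, and $|Z_t-z|\le1+2\overline\delta$ by (2.3).

Replace $D$ by $D\vee1=D+k$. No injection is needed before $\tau$. At $\tau$ we reach $(Z_\tau+A,U_\tau-k_\tau)$, where $A=\int_0^\tau\delta_i\beta_tk_t\,dt\le1$. If this surplus is negative, the further injection leaves $v$ unchanged, by (3.2). So (3.3) and concavity give
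$$\mathrm E\big[v(Z_\tau+A,U_\tau)-v(Z_\tau,U_\tau)\big]\le \mathrm E[k_\tau d],\tag{3.4}$$
where $d:=v(Z_\tau+A,U_\tau)-v(Z_\tau+A,U_\tau-1)$.

*Step 3: the left side of (3.4).* Choose $m_0$ with $\mathrm P_i(X^*_1\le m_0-1)\ge1/2$, and put $z_1=z+m_0+1$. By monotone convergence, there is $z_2>z_1$ with $\min_j\mathrm E_ju(z_2-\phi I)>u(z_1+\kappa)$.

Thus $v(z_2,\cdot)-v(z_1,\cdot)$ has a positive lower bound over all non-negative surpluses, all discount factors in $(0,1]$ and all regimes. By concavity, so does the slope of $v$ in its first variable on $(-\infty,z_1]$.

We have $Z_\tau+A\le z_1$ on $\{X^*_\tau\le m_0\}$. On $\{t<\tau\}$, this event has $\mathcal F_t$-conditional probability at least $1/2$. Hence the left side of (3.4) is at least $cK$ for some $c>0$.

*Step 4: the right side of (3.4).* If $k_\tau>0$, then $\tau=T$. Take $\chi\in C_b^2$ with $\chi\ge0$, $\chi(0)=0$ and $\chi=1$ off $(-1,1)$. Dynkin's formula for $xt+\chi(X_t)+\mathbf 1_{\{Y_t\neq i\}}$ gives
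$$\mathrm P(T\le\rho_a)\le Cx\,\mathrm E[T\wedge\rho_a].$$
Integrating over $a\in(0,1)$ yields $\mathrm Ek_T\le CxK$.

Fix $m>2$ and let $x\ge3(m+3)$. On $\{k_\tau>0,\ |\Delta X_T|\le m\}$, we have $U_T-1\ge2x/3$. On this event, $(Z_T+A,\beta_T)$ also lies in a compact set that does not depend on $x$. By concavity,
$$d\le\frac3x\big[\bar v(Z_T+A)-v(Z_T+A,x/3)\big]\le\frac{\varepsilon_m(x)}x,$$
where $\varepsilon_m(x)\to0$ as $x\to\infty$, by Dini's theorem.

On $\{k_\tau>0,\ |\Delta X_T|>m\}$, write $y=\Delta X_T$. Then $-C-\phi y^-\le Z_T\le C+y^+$. Lemma 3.1, (3.2) and the no-dividend strategy give $d\le\psi(y,Y_T)$ for a suitable $C_0$. Since $k_T\le k_{T-}$, the compensation formula and (3.4) imply
$$cK\le C\varepsilon_m(x)K+K\int_{|y|>m}\psi\,d\Pi .$$
This fails when first $m$ and then $x$ are large. ∎

## 4 Optimality of the Wealth-dependent Double Barrier Strategy

We first show that postponing dividends loses value at a rate controlled by the excess over the barrier. For $m>1$, let
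$$\mathcal O_m=\{(z,x,\beta,i):|z|<m,\ 0\le x<m,\ 1/m<\beta\le1\}.$$
Let $\widehat T$ be the exit time of the no-dividend process $\widehat S$ from $\mathcal O_m$. It is bounded, because $\beta_t\le e^{-\underline\delta t}$.

**Lemma 4.1.** *There is a constant $C_m$ such that, from every $s\in\mathcal O_m$, the process*
$$v(\widehat S_{t\wedge\widehat T})+C_m\int_0^{t\wedge\widehat T}(\widehat U_r-\widehat B_r)^+dr$$
*is a right-continuous submartingale.*

*Proof.* Put $\ell(s)=v(z,x)-v(z-1,x)$. Apply Lemma 3.3 to the no-dividend strategy from $z$ and from $z-1$. It shows that $\{\ell(\widehat S_\tau)\}_\tau$ is uniformly integrable, and that
$$\mathrm E\ell(\widehat S_\tau)\le v(s)-\mathrm E_iu(z-\beta x-1-\phi I)\le C$$
uniformly over $s\in\mathcal O_m$.

Let $(D,R)$ be optimal from $s$, and let $\tau_h=h\wedge\widehat T$. By (2.5), $U_{\tau_h}\le\widehat U_{\tau_h}$ and $Z_{\tau_h}\le\widehat Z_{\tau_h}+\overline\delta h(D_h\wedge m)$. Concavity in $z$ and (3.3) give
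$$0\le F_h(s):=v(s)-\mathrm Ev(\widehat S_{\tau_h})\le\overline\delta h\,\mathrm E\big[(D_h\wedge m)\,\ell(\widehat S_{\tau_h})\big].$$
By uniform integrability and Proposition 3.1, there is $C_m$ such that
$$F_h(s)\le C_mh,\qquad\limsup_{h\downarrow0}\frac{F_h(s)}h\le C_m\big(x-b^*(z,\beta,i)\big)^+ .$$

The Markov property gives $F_{t+h}(s)-F_t(s)=\mathrm E[F_h(\widehat S_t);\,t<\widehat T]$. So $t\mapsto F_t(s)$ is Lipschitz. By Fatou's lemma, its derivative is a.e. at most $C_m\mathrm E[(\widehat U_t-\widehat B_t)^+;\,t<\widehat T]$. Integrating in $t$ and using the Markov property again proves the lemma. ∎

**Lemma 4.2 (Verification).** *Every double barrier strategy with barrier $b^*$ is admissible and optimal.*

*Proof.* At time 0 the strategy injects $x^-$ or pays $(x-b^*)^+$, so $v(S_0)=v(s)$. Fix $n>D_0+R_0$, and put
$$T=T_n=n\wedge\inf\{t:|X_t|+D_t+R_t\ge n\}.$$

*Step 1: grouping the dividends.* For $\eta\in(0,1)$, define
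$$\sigma_0=0,\qquad\sigma_{k+1}=\inf\{t>\sigma_k:D_t-D_{\sigma_k}>\eta\}.$$
At most $1+n/\eta$ of these times precede $T$. If $\sigma_{k+1}<\infty$, then $dD$ charges every interval $[\sigma_{k+1},\sigma_{k+1}+\varepsilon)$. Condition (B2), right-continuity of $S$, and continuity of $v$ and $\bar v$ give
$$v(S_{\sigma_{k+1}})=\bar v(Z_{\sigma_{k+1}}).\tag{4.1}$$

Let $\widehat S^k$ be the no-dividend process started from $S_{\sigma_k}$ at time $\sigma_k$. By (B2), the injections of our strategy after $\sigma_k$ are minimal, so (2.5) applies. It gives
$$0\le\widehat U^k_t-U_t\le\eta,\qquad \widehat Z_t^k\ge Z_t-\eta,\qquad t\in[\sigma_k,\sigma_{k+1}),\tag{4.2}$$
$$\widehat Z^k_t\le Z_t+(\phi-1)\big(\eta\wedge(R_t-R_{\sigma_k})\big),\qquad t\in[\sigma_k,\sigma_{k+1}].\tag{4.3}$$
At the right endpoint of (4.3) we used (B3). If $D$ jumps there, then $R$ does not, so the function $f$ in (2.5) cannot jump upward.

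It follows that $S_t$ and $\widehat S^k_t$ lie in one set $\mathcal O_m$ for $t\in[\sigma_k,\sigma_{k+1}\wedge T)$, with $m$ independent of $k$ and $\eta$. Put $e_k=\eta\wedge(R_{\sigma_{k+1}}-R_{\sigma_k})$. On $\{\sigma_{k+1}<T\}$, (4.1) and (4.3) give
$$v(\widehat S^k_{\sigma_{k+1}})\le\bar v\big(Z_{\sigma_{k+1}}+(\phi-1)e_k\big)\le v(S_{\sigma_{k+1}})+Ce_k .$$

Write $S^\eta_t=\widehat S^k_t$ for $t\in(\sigma_k,\sigma_{k+1}]$. On $\{\sigma_k<T\}$, apply Lemma 4.1 between $\sigma_k$ and $\sigma_{k+1}\wedge T$, using the strong Markov property and optional sampling. Summing over $k$ gives
$$v(s)\le \mathrm Ev(S_T^\eta)+C\,\mathrm E\int_0^T(U^\eta_t-B^\eta_t)^+dt+C\,\mathrm E\sum_{k:\,\sigma_{k+1}<T}e_k,\tag{4.4}$$
where $C$ does not depend on $\eta$.

*Step 2: letting $\eta\to0$ along a sequence.* Consider the first term of (4.4). If $T$ is one of the $\sigma_k$, then $v(S_T^\eta)\le\bar v(Z_T+\phi\eta)$ and $\bar v(Z_T)=v(S_T)$. Otherwise, $v(S_T^\eta)\le v(Z_T+\phi\eta,U_T+\eta)$. Hence $\limsup v(S^\eta_T)\le v(S_T)$. The variable $u(z+N+\phi+\kappa)$ is an integrable upper bound.

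In the second term, $S_t^\eta\to S_t$ for all but countably many $t<T$, by (4.2) and (4.3). The function $(x-b^*)^+$ is upper semicontinuous, and it vanishes at $S_t$ by (B1). So this term tends to zero by bounded convergence.

The sum in the third term is at most $R_{T-}\le n$. Fix a path and $\varepsilon>0$. By (B3), there is a compact set $\Gamma\subset[0,n]$ with $dD(\Gamma)=0$ and $dR([0,n]\setminus\Gamma)<\varepsilon$. The function $D$ is continuous at each point of $\Gamma$, so the image $\Gamma'=\{D_t:t\in\Gamma\}$ is compact. It is Lebesgue null, because $\rho_a\in\Gamma$ for all but countably many $a\in\Gamma'$.

If $(\sigma_k,\sigma_{k+1}]$ meets $\Gamma$, then $[D_{\sigma_k},D_{\sigma_k}+\eta)$ lies within distance $\eta$ of $\Gamma'$. These intervals are disjoint, so
$$\sum_{k:\,\sigma_{k+1}<T} e_k\le\varepsilon+\mathrm{Leb}\{a:\operatorname{dist}(a,\Gamma')\le\eta\}\longrightarrow\varepsilon .$$
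Thus the third term also tends to zero.

*Step 3: removing the localization.* We have shown that
$$v(s)\le \mathrm Ev(S_{T_n})\le \mathrm Eu(Z_{T_n}+\kappa\beta_{T_n}).$$
Since $T_n\to\infty$, Fatou's lemma gives $v(s)\le \mathrm Eu(Z_\infty)$. In particular, $Z_\infty$ is a.s. finite, so the strategy is admissible and optimal. ∎

Strict concavity of $u$ immediately makes the optimal terminal wealth unique. The next lemma shows that it determines the whole strategy.

**Lemma 4.3.** *If $u$ is strictly concave, the optimal strategy is unique.*

*Proof.* Let $(D^1,R^1)$ and $(D^2,R^2)$ be optimal. Their average is optimal, and strict concavity forces $Z^1_\infty=Z^2_\infty$. Applying (2.4) to the average shows that
$$dR^1+dR^2\text{ is carried by }\{U^1=U^2=0\}\text{ and is singular to }dD^1+dD^2.\tag{4.5}$$
Put $Q=U^1-U^2$ and $\zeta=Z^2-Z^1$. By (2.3),
$$\zeta_t=\int_0^t\delta_{Y_r}\beta_rQ_r\,dr+(\phi-1)\int_{[0,t]}\beta_r\,d(R^1-R^2)_r.\tag{4.6}$$
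Lemma 3.3 and right-continuity give $v(S^1_t)=v(S^2_t)$ for all $t$, almost surely. By (3.1) and strict monotonicity in $z$,
$$\zeta_t\text{ lies between }0\text{ and }(\phi-1)\beta_tQ_t\quad\text{for all }t.\tag{4.7}$$

Suppose that $\Omega_0=\{\zeta_{t_0}>\varepsilon\}$ has positive probability for some $t_0\ge0$ and $\varepsilon>0$. Work on $\Omega_0$, and put $\varepsilon'=\varepsilon/(\phi-1)$ and $\sigma=\inf\{t>t_0:\zeta_t\le\varepsilon\}$. On $[t_0,\sigma)$, (4.7) gives $\beta_tU^1_t\ge\beta_tQ_t\ge\varepsilon'$. By (4.5), neither strategy injects there, so $\zeta$ increases there.

If $\sigma<\infty$, then $\zeta$ must therefore jump down at $\sigma$, so $R^2$ jumps. By (4.5), $U^1_\sigma=0$ and $\Delta D^1_\sigma=0$. Since $U^1_{\sigma-}\ge\varepsilon'$, this forces $\Delta X_\sigma\le-\varepsilon'$.

Let $\Omega_n$ be the event that $(t_0,t_0+n]$ contains no regime switch and no jump of $X$ in $(-\infty,-\varepsilon']$. On $\Omega_0\cap\Omega_n$ we have $\sigma>t_0+n$, and hence
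$$\varepsilon'\le e^{-\underline\delta n}\big(U^1_{t_0}+X_{t_0+n}-X_{t_0}\big).$$
Given $\mathcal F_{t_0}$, the event $\Omega_n$ has positive probability. Given $\Omega_n$ as well, the increment of $X$ is that of the current regime's Lévy process with those jumps removed. Its mean is at most $Cn$.

Thus $\varepsilon'\le e^{-\underline\delta n}(U^1_{t_0}+Cn)$ a.s. on $\Omega_0$ for every integer $n\ge1$, which is impossible. By symmetry, $\zeta\equiv0$.

The two measures in (4.6) are carried by $\{Q\ne0\}$ and $\{Q=0\}$, respectively, so both vanish. Hence $U^1=U^2$ and $R^1=R^2$, and then $D^1=D^2$. ∎

**Proof of Theorem 2.1.** Part 1 follows from Lemmas 3.2, 3.4 and 3.5. Part 2 is Lemma 4.2.

For part 3, let $(D,R)$ be the unique optimal strategy, given by Lemmas 3.1 and 4.3. It satisfies (B2) and (B3) by Proposition 3.1.

To prove (B1), take a bounded stopping time $\tau$ and put $e=(U_\tau-B_\tau)^+$. Paying an extra dividend $e$ at $\tau$ does not change $v(S_\tau)$. Lemma 3.3(b) therefore gives a maximizing sequence with $D^n_t\ge D_\tau+e$ for all $t\ge\tau$. By Lemma 3.1 and uniqueness, $D_t\ge D_\tau+e$ for a.e. $t>\tau$. Right-continuity gives $e=0$ a.s.

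The set $\{U>B\}$ is optional, so the optional section theorem yields (B1). Thus $(D,R)$ is a double barrier strategy with barrier $b^*$. Any other such strategy is optimal by part 2, and hence equals $(D,R)$.

For part 4, first let $u$ be exponential. Let $\Psi(x,a,i)$ be the infimum of $\mathrm E_ie^{-aG}$ over admissible strategies from $x$. Then
$$v(z,x,\beta,i)=\gamma^{-1}\big(1-e^{-\gamma z}e^{\gamma\beta x}\Psi(x,\gamma\beta,i)\big).$$
So $b^*$ is the smallest minimizer on $[0,\infty)$ of $x\mapsto e^{ax}\Psi(x,a,i)$, with $a=\gamma\beta$.

If $u(g)=g$, then $v=z+\beta(V(0,x,1,i)-x)$, so $b^*=b^*_i$. We construct the strategy between successive switches, projecting the surplus onto the new interval at each switch. If $b_i^*>0$, we use the usual two-sided Skorokhod reflection in $[0,b^*_i]$.

If $b_i^*=0$, then $X^i$ has bounded variation. This follows from part 1, because $0$ is regular for both half-lines for every Lévy process of unbounded variation [13, Theorem 6.5]. In such a regime we take $dD$ and $dR$ to be the positive and negative variations of $X^i$. The resulting strategy is optimal by part 2. ∎

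## 5 Sharpness of the Main Theorem

**Proof of Proposition 2.1.** Fix $\delta>0$. For $L,c>0$ and $\lambda>c$, consider the model
$$\mathcal E=\{1,2\},\quad \delta_1=\delta_2=\delta,\quad X^1=X^2\equiv0,\quad q_{12}=\lambda,\quad q_{21}=0 .$$
The jump $J_{12}$ equals $-L$ with probability $c/\lambda$ and is $0$ otherwise. Start in regime 1 with $x\in[0,L]$, and let $\xi$ be the switching time.

Before $\xi$, a double barrier strategy is deterministic and has $R=(D-x)^+$. Condition (B3) then gives $R=0$. Its surplus before $\xi$ is therefore a non-increasing, right-continuous path $y$ with values in $[0,x]$. Put $a_t=\int_0^t\delta\beta_ry_r\,dr$. By (2.3), its expected utility is at most
$$\mathcal J(y)=\mathrm E\Big[\Big(1-\frac c\lambda\Big)u(z-a_\xi)+\frac c\lambda\,u\big(z-a_\xi-\phi\beta_\xi L+(\phi-1)\beta_\xi y_\xi\big)\Big].$$
For every such path, $\mathcal J(y)$ is attained by bringing the surplus to zero at $\xi$. So the path of an optimal double barrier strategy maximizes $\mathcal J$.

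For $y\in[0,L]$, define
$$F_{z,\beta}(y)=c\big[u(z-\phi\beta L+(\phi-1)\beta y)-u(z-\phi\beta L)\big]-\delta\beta u'(z)y .$$
We claim that, as $\lambda\to\infty$,
$$\lambda\big(\mathcal J(y)-\mathcal J(0)\big)=\mathrm EF_{z,\beta}(y_\xi)+o(1)\,\mathrm Ey_\xi,\tag{5.1}$$
uniformly over these paths and over $z$ in compact sets.

To see this, note that $\lambda \mathrm E\int_0^\xi y_r\,dr=\mathrm Ey_\xi$. Since $u'$ is uniformly continuous on compact sets, the error in (5.1) is at most
$$\mathrm E\Big[(\lambda\omega(\xi)+C)\int_0^\xi y_r\,dr+\omega(\xi)y_\xi\Big]=\mathrm E\big[(\omega(\xi+\xi')+C/\lambda+\omega(\xi))\,y_\xi\big].$$
Here $\omega$ is bounded, non-decreasing and independent of $\lambda$, with $\omega(0+)=0$, and $\xi'$ is an independent copy of $\xi$. Since $y$ is non-increasing, Chebyshev's association inequality bounds the last expectation by the product of the expectations. This proves (5.1).

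*Part 1.* There are $g_1<g_2$ with
$$u'(g_1)<\mu:=\frac{u(g_2)-u(g_1)}{g_2-g_1}.$$
Otherwise every chord slope would be non-increasing in its left endpoint, and $u$ would be concave. Put $x_1=(g_2-g_1)/(\phi-1)$. Choose $z$ with $u'(z)>0$ and $L:=(z-g_1)/\phi\ge x_1$. Then choose $c$ such that
$$c(\phi-1)u'(g_1)<\delta u'(z)<c(\phi-1)\mu .$$
We get $F_{z,1}(x_1)>0$, and $F_{z,1}(y)\le-\varepsilon y$ on $[0,x_0]$ for some $\varepsilon,x_0>0$.

Fix a large $\lambda$, and suppose that $b$ is optimal from every state. By (5.1), the only maximizing path from $(z,x_0,1,1)$ is $y\equiv0$. Hence (B2) gives $b(z,1,1)=0$. From $(z,x_1,1,1)$, (B1) then forces $y\equiv0$. By (5.1), this is worse than $y\equiv x_1$, a contradiction.

In parts 2 and 3, $F_{z,\beta}$ is strictly concave. By (5.1), for maximizing paths, $y_\xi$ converges in probability to the unique maximizer of $F_{z,\beta}$ on $[0,x]$ as $\lambda\to\infty$.

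*Part 2.* Take $x=z=\beta=1$ and $L=2$. Choose $c$ with $c(\phi-1)u'(-\phi)=\delta u'(1)$, so that $F_{1,1}'(1)=0$. Suppose that, for every large $\lambda$, some barrier depending only on the regime is optimal. Its path is a constant $y^\lambda$, and $y^\lambda\to1$.

Apply Lemma 3.3 at the time when $\beta_t=1/2$, on the event that no switch has occurred. The same constant path must be optimal from $(1-y^\lambda/2,\,y^\lambda,\,1/2,\,1)$. By (5.1), the point $1$ then maximizes $F_{1/2,1/2}$ on $[0,1]$. This is impossible, because strict concavity gives
$$2F'_{1/2,1/2}(1)=c(\phi-1)u'(-\phi/2)-\delta u'(1/2)<0 .$$

*Part 3.* Since $\log u'$ is continuous and not affine, there are $a>0$ and $z,z'$ with
$$\frac{u'(z-a)}{u'(z)}\ne \frac{u'(z'-a)}{u'(z')}.$$
Take $x=L\in(a/\phi,a)$, and choose $c$ with $c(\phi-1)u'(z-a)=\delta u'(z)$. The interior point $(\phi L-a)/(\phi-1)$ maximizes $F_{z,1}$ on $[0,L]$, but it does not maximize $F_{z',1}$.

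A barrier independent of wealth produces the same path $y_t=x\wedge\inf_{r\le t}B_r$ from $z$ and from $z'$. The variables $y_\xi$ cannot converge in probability to both maximizers. So, for large $\lambda$, no such barrier is optimal from both states. ∎

## References

[1] F. Avram, Z. Palmowski and M. R. Pistorius. On the optimal dividend problem for a spectrally negative Lévy process. *Ann. Appl. Probab.* 17 (2007), 156–180.

[2] N. Bäuerle and A. Jaśkiewicz. Risk-sensitive dividend problems. *European J. Oper. Res.* 242 (2015), 161–171.

[3] N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Math. Oper. Res.* 39 (2014), 105–120.

[4] E. Bayraktar, A. E. Kyprianou and K. Yamazaki. On optimal dividends in the dual model. *ASTIN Bull.* 43 (2013), 359–372.

[5] J. Dianetti and G. Ferrari. Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls. arXiv:2103.08487.

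[6] J. Eisenberg and P. Krühner. Measuring the suboptimality of dividend controls in a Brownian risk model. *Adv. Appl. Probab.* 55 (2023), 1442–1472.

[7] S. Federico, G. Ferrari and P. Schuhmann. A singular stochastic control problem with interconnected dynamics. arXiv:1909.12045.

[8] H. U. Gerber and E. S. W. Shiu. Optimal dividends: analysis with Brownian motion. *N. Am. Actuar. J.* 8(1) (2004), 1–20.

[9] P. Grandits, F. Hubalek, W. Schachermayer and M. Žigo. Optimal expected exponential utility of dividend payments in a Brownian risk model. *Scand. Actuar. J.* 2007(2), 73–107.

[10] Z. Jiang and M. Pistorius. Optimal dividend distribution under Markov regime switching. *Finance Stoch.* 16 (2012), 449–476.

[11] I. Karatzas and S. E. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. *SIAM J. Control Optim.* 22 (1984), 856–877.

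[12] J. Komlós. A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* 18 (1967), 217–229.

[13] A. E. Kyprianou. *Fluctuations of Lévy Processes with Applications*, 2nd ed. Springer, 2014.

[14] D. Mata López, K. Noba, J.-L. Pérez and K. Yamazaki. Optimal dividends and capital injection: a general Lévy model with extensions to regime-switching models. arXiv:2306.12374.

[15] K. Noba. On the optimality of double barrier strategies for Lévy processes. *Stochastic Process. Appl.* 131 (2021), 73–102.

[16] K. Noba. Stochastic control with dividend payments and capital injections for Markov additive processes. arXiv:2604.00190.

[17] K. Noba, J.-L. Pérez and X. Yu. On the bailout dividend problem for spectrally negative Markov additive models. *SIAM J. Control Optim.* 58 (2020), 1049–1076.

[18] W. Wang, K. Yan and X. Yu. Optimal dividend and capital injection under spectrally positive Markov additive models. arXiv:2207.02661.
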